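\documentclass[11pt]{article}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\var}{\mathbf{Var}}
\newcommand{\eps}{\epsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}

\title{Robust Learning of Mixtures of Elliptical Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that robust learning of mixtures does not require Gaussian components. Let $X$ be a mixture of a constant number $k$ of unimodal elliptical distributions in $\R^d$. The weights are arbitrary, the components may overlap, and each component has its own unknown radial profile, possibly with no finite moments. We give a polynomial time algorithm that takes samples from $X$ with an $\eps$-fraction replaced by an adversary and properly learns $X$ to total variation error $O_k(\eps^{c_k})$, independent of the dimension. We also show that the polynomial loss is inherent, in contrast with the Gaussian case: if worst-case lattice problems are hard for quantum algorithms, then no polynomial time learner has $c_k>1/(2k-2)$.
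\end{abstract}

\section{Introduction}

\subsection{Background}

An elliptical distribution has a density whose level sets are concentric, similar ellipsoids. Gaussians are the best known example. Others are the multivariate Student $t$, Cauchy and Laplace distributions, and the uniform distribution on an ellipsoid. Mixtures of such distributions are a standard replacement for Gaussian mixtures when the data has heavy tails \cite{PM}.

The papers \cite{dkk,lrv} showed that a high dimensional Gaussian can be learned efficiently when a constant fraction of the data is corrupted, and mixtures soon became a central problem of the area. Kane \cite{Kane} proved that an evenly weighted mixture of two Gaussians can be learned to error $\poly(\eps)$ from $\eps$-corrupted samples in time $\poly(d/\eps)$. This was then extended to any constant number of Gaussians \cite{BDJKKV,LM1}.

These algorithms allow arbitrary outliers, but they need the rest of the data to come from exact Gaussians. In high dimensions that is a strong demand. The length of a standard Gaussian vector is typically within a factor $1\pm O(d^{-1/2})$ of $\sqrt d$, while the length of a $t$-distributed vector varies by a constant factor. Thus even mildly heavy tails affect nearly every sample, and they cannot be written off as outliers. This paper removes the Gaussian assumption and shows that a polynomial loss in the error is the price of doing so.

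\subsection{Our Results}

We use the same model of corruption as \cite{Kane}.

\begin{definition}[Strong Contamination Model]
An algorithm receives \emph{$\eps$-noisy samples} from $X$ if it names a sample size $N$ and is handed $N$ independent draws from $X$, after an adversary who sees all of them has overwritten up to $\eps N$.
\end{definition}

Throughout, $U$ is uniform on the ball of radius $\sqrt{d+2}$ in $\R^d$, so that $\E[UU^T]=I$.

\begin{definition}
A distribution on $\R^d$ is \emph{(unimodal) elliptical} if it has density $f((x-\mu)^T\Sigma^{-1}(x-\mu))$ with $\Sigma$ positive definite and $f$ non-increasing. Slicing the density into its level sets, this is the same as being the law of
$$\mu+s\,\Sigma^{1/2}U$$
for a random variable $s>0$ independent of $U$. We call $\mu$ the \emph{center}, $\Sigma$ the \emph{shape} and $s$ the \emph{scale}. For $b\ge1$, the distribution is \emph{$(b,\eps)$-bounded} if $|\mu|\le 2^b$, $2^{-b}I\preceq\Sigma\preceq 2^bI$ and $\Pr(s\notin[2^{-b},2^b])\le\eps$.
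\end{definition}

We drop the word unimodal from now on. The number $b$ plays the role of a bit length. For the distributions named above (with fixed degrees of freedom), it can be taken to be $O(\log(d/\eps))$ plus the logarithm of a bound on $|\mu|$, $\|\Sigma\|$ and $\|\Sigma^{-1}\|$. The sample size must depend on $b$ even when $k=d=1$, since the mass can be divided arbitrarily among $b$ dyadic scales.

\begin{theorem}\label{mainThm}
For every $k$ there are a constant $c_k>0$ and an algorithm with the following guarantee. Let $X$ be any mixture of $k$ elliptical distributions on $\R^d$, each $(b,\eps)$-bounded. Given $b$, $\eps$ and $\eps$-noisy samples from $X$, the algorithm runs in time $(bd/\eps)^{O_k(1)}$, and with probability at least $2/3$ it returns a mixture $\hat X$ of at most $k$ elliptical distributions with
$$\dtv(X,\hat X)=O_k(\eps^{c_k}).$$
\end{theorem}

The functions $f$ are unknown to the algorithm and may differ between components. Nothing is assumed about weights, separation or moments. The scales in $\hat X$ are finitely supported, so $\hat X$ is easy to sample from and to evaluate.

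One of the questions raised in \cite{Kane} is whether $\poly(\eps)$ can be improved to $\tilde O(\eps)$. For Gaussians, under some conditions, it can \cite{LM2}. For our class the answer is different.

\begin{theorem}\label{lowerThm}
Let $k\ge2$ and $c>1/(2k-2)$. Suppose that Theorem \ref{mainThm} holds with $c_k=c$, where $\hat X$ may now be any distribution with an efficiently computable density. Then the lattice problems GapSVP and SIVP can be approximated to within polynomial factors in quantum polynomial time.
\end{theorem}

This obstruction is purely computational. The class has an $O(\eps)$-cover of size $2^{\poly(bd/\eps)}$, so error $O(\eps)$ is attainable from polynomially many samples in exponential time.

\subsection{Comparison with Prior Work}

The closest result is due to Bakshi, Diakonikolas, Jia, Kane, Kothari and Vempala \cite{BDJKKV}, who properly learn mixtures of $k$ arbitrary Gaussians to error $\eps^{\Omega_k(1)}$. Liu and Moitra \cite{LM1} independently obtained such an error under extra assumptions. They later reached $\tilde O(\eps)$ with an improper hypothesis, for well conditioned components whose weights are bounded below \cite{LM2}.

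Theorem \ref{mainThm} extends the guarantee of \cite{Kane,BDJKKV} from the single profile $f(t)\propto e^{-t/2}$ to all non-increasing profiles at once. It calls the algorithm of \cite{BDJKKV} as a subroutine and does not lower the error for Gaussians. We also require non-singular shapes, which \cite{BDJKKV} does not. The hard instances in Theorem \ref{lowerThm} have constant weights and nearly spherical components, so the result of \cite{LM2} is unlikely to extend in the same way.

Robust algorithms for separated mixtures are given in \cite{BK,DHKK}. The first of these allows some non-Gaussian components, under certifiable moment and anti-concentration conditions. For a single elliptical distribution, robust estimation of the center is studied in \cite{NST} and of the shape in \cite{Novikov}. Heavy-tailed mixtures are treated in \cite{KKLZ} for spherical components with slowly decaying Fourier transforms, and in \cite{FZ} for components with a common shape. Identifiability for parametric families of profiles is studied in \cite{HMG}. We know of no earlier polynomial time algorithm with dimension-independent error under corruption, even for two overlapping $t$ distributions with unknown shapes.

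\subsection{Techniques}

Once the centers and shapes are approximately known, the scale distributions can be fit by a convex program. The task is therefore to produce a short list containing each center and shape.

In constant dimension this can be done by brute force, and so we can learn any constant dimensional projection of $X$. To read parameters off the result we need quantitative identifiability. We prove it by annihilating the unwanted components with differential operators, an idea used for Gaussians in \cite{LM1}. Our operators generate the rotational symmetries of the components, so they do not depend on the profiles. Projections can then be pieced together, in the spirit of \cite{KMV,BS}. Like those methods, this loses factors of $d$ and tolerates only an inverse polynomial fraction of outliers.

The main case is the remaining one, where $d$ is large compared with $1/\eps$. Here we show that the unknown profiles can be \emph{erased}. We keep only the samples in a thin spherical shell around a rough center, which nearly fixes the scale. A filter then removes the components that are very different from the one we are after, while leaving the others almost intact. Finally we resample the length of each surviving point, measured in a suitable subspace, and add Gaussian noise. The result is close in total variation to a mixture of at most $k$ Gaussians that encodes the original center and shape, and \cite{BDJKKV} applies to it.

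This gives additive estimates, and only for shapes with no dominant eigenvalue. A Forster-type transform \cite{Forster,Tyler,DTK} removes the dominant eigenvalues. We then pass from additive to relative error by repeatedly changing coordinates, uncovering the small eigenvalues one factor of two at a time. Every round involves guessing, so the number of candidates threatens to grow exponentially. We use constant dimensional projections to cut it back to $k$ after each round.

For the lower bound, we start from a Gaussian mixture that is $\eps$-close to $N(0,I)$ although one center is about $\eps^{1/(2k-2)}$ from the origin. It is built by quadrature, as in \cite{DKS}. We put a fine ripple on the profile of that component. Detecting the ripple turns out to be as hard as the continuous learning with errors problem of \cite{BRST}.

\subsection{Structure of the Paper}

Section \ref{backSec} collects notation and tools, and Section \ref{listSec} reduces the problem to finding centers and shapes. Section \ref{projSec} treats projections. Section \ref{addSec} obtains additive estimates, and Section \ref{normSec} turns them into relative ones. Theorem \ref{mainThm} is proved in Section \ref{combineSec} and Theorem \ref{lowerThm} in Section \ref{lowerSec}. Section \ref{concSec} lists some open questions.

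\section{Background}\label{backSec}

\subsection{Notation}

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $P_W$ for the orthogonal projection onto $W$. For positive definite $A$ and $B$, let
$$\dist(A,B)=\max_{v\neq0}\left|\log\frac{v^TAv}{v^TBv}\right|.$$
This is a metric. It does not increase when both forms are restricted to a subspace, or when the same positive semi-definite form is added to both.

The number $k$ is fixed. Implied constants may depend on $k$ and on the constants fixed in the statement being proved. We count operations on real numbers, including eigendecompositions. To \emph{guess} a quantity is to try polynomially many values and pool the outputs, halting any run that exceeds its time bound. \emph{With high probability} means that the failure probability can be made any inverse polynomial. For a procedure that outputs a list, constant success probability suffices, since we may repeat it and pool the lists. Until Section \ref{combineSec}, samples are independent and every step uses fresh ones.

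We will choose good scales by the following averaging argument.

\begin{fact}\label{avgFact}
Let $t_I,g^1_I,\dots,g^m_I\ge0$ have finite positive sums $T,G^1,\dots,G^m$ over a countable set of indices $I$. Then some $I$ with $t_I>0$ has $g^l_I\le m(G^l/T)t_I$ for all $l$.
\end{fact}
\begin{proof}
Otherwise $\sum_l g_I^l/G^l>mt_I/T$ whenever $t_I>0$, and summing over $I$ gives $m>m$.
\end{proof}

\subsection{Distance Between Elliptical Distributions}

\begin{lemma}\label{perturbLem}
Suppose that $\det\hat\Sigma=\det\Sigma$ and that $\|\lambda\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_F\le\tau\le1/2$ for some $\lambda>0$. Then for every fixed $s>0$,
$$\dtv(\mu+s\Sigma^{1/2}U,\ \hat\mu+s\hat\Sigma^{1/2}U)\le\tau+|\Sigma^{-1/2}(\hat\mu-\mu)|/s.$$
\end{lemma}
\begin{proof}
We may take $\Sigma=I$ and $s=1$. The matrix $H=\frac12\log\hat\Sigma$ is the traceless part of $\frac12\log(\lambda\hat\Sigma)$, so $\|H\|_F\le\tau$.

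Let $T_t$ be a volume preserving affine flow with velocity field $V$. Put $R=\sqrt{d+2}$ and let $\theta$ be a uniform unit vector. We have $\dtv(U,T_1U)\le n\,\dtv(U,T_{1/n}U)$. As $n\to\infty$, the right side tends to half the absolute flux through the boundary of the ball divided by its volume, which is $\frac{d}{2R}\E|V(R\theta)\cdot\theta|$. For $V(x)=m$ this is at most $|m|/2$. For $V(x)=Hx$ it is at most $\|H\|_F$, because $\E(\theta^TH\theta)^2=2\|H\|_F^2/(d(d+2))$. The triangle inequality finishes the proof.
\end{proof}

For Gaussians we need a bound in the other direction.

\begin{fact}[\cite{AAL}]\label{gaussFact}
If $\dtv(N(\mu,\Sigma),N(\mu',\Sigma'))\le\eta$ and $\eta$ is below a small absolute constant, then $|\Sigma^{-1/2}(\mu'-\mu)|$ and $\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F$ are $O(\eta)$.
\end{fact}

\subsection{Moment Computations}

For symmetric $M$, rotational symmetry gives $\E(U^TMU)^2=\frac{d+2}{d+4}\left((\tr M)^2+2\|M\|_F^2\right)$. Hence
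\begin{equation}\label{varEq}
\var(U^TMU)\le2\|M\|_F^2 .
\end{equation}
We also use two standard properties of polynomials on a convex body.

\begin{fact}[\cite{CW}]\label{CWFact}
If $p$ has degree at most $n\in\{1,2\}$, then $\E p(U)^4=O((\E p(U)^2)^2)$, and $\Pr(|p(U)|<\beta^n\,\E|p(U)|)=O(\beta)$ for all $\beta>0$.
\end{fact}

\subsection{Robust Statistics}

We rely on the following three results.

\begin{theorem}[{\cite[Theorem 1.6]{BDJKKV}}]\label{gmmThm}
There is $c=c(k)>0$ for which the following holds for all small $\eta$. Given samples from a distribution within total variation distance $\eta$ of a mixture of at most $k$ Gaussians, one can find at most $k$ Gaussians in time $(d/\eta)^{O(1)}$. With probability at least $2/3$, every component of weight above $\eta^c$ is within total variation distance $\eta^c$ of one of them.
\end{theorem}

\begin{theorem}[List decoding \cite{CSV,DKK}]\label{listThm}
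Let $P,P'$ be distributions on $\R^n$ with $P\ge\gamma P'$, and suppose that $\E_{P'}[(x-\theta)(x-\theta)^T]\preceq\sigma^2I$. Given $\gamma$, $\sigma$ and samples from $P$, one can find in time $\poly(n/\gamma)$ a list that with high probability contains a point within $O(\sigma/\gamma)$ of $\theta$.
\end{theorem}

\begin{theorem}[\cite{BV}]\label{BVThm}
Let $P$ be a distribution on a finite set $\Omega$ and let $Z\subseteq\Omega^n$. Suppose that $(P')^n(Z)\le p$ whenever $\dtv(P,P')\le\eps$. For a suitable $N=\poly(n,\log|\Omega|)$, a random subsample of size $n$ from $N$ $\eps$-noisy samples of $P$ lies in $Z$ with probability at most $p+1/10$.
\end{theorem}

We also need a version of the filter of \cite{dkk}.

\begin{lemma}\label{filterLem}
Let $\Phi$ be an efficiently computable map into $\R^n$ with $|\Phi|\le R$, and let $T\ge1$. Given samples from $P$, one can find in time $\poly(n,R)$ a function $h$ with values in $[0,1]$ such that with high probability:
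\begin{enumerate}
\item $\int h\,\Phi\Phi^T\,dP\preceq3T\cdot I$.
\item Every measure $N$ with $\int\Phi\Phi^T\,dN\preceq T'\cdot I$ has $\int(1-h)\,dN\le T'/T$.
\end{enumerate}
\end{lemma}
\begin{proof}
Start with $h=1$, and estimate $\int h\,\Phi\Phi^TdP$ to within $T$ in operator norm. If the estimate has a unit eigenvector $v$ with eigenvalue above $2T$, multiply $h$ by $1-(v\cdot\Phi)^2/R^2$ and repeat. Each round lowers $\int h\,dP$ by at least $T/R^2$, so there are at most $R^2/T$ rounds. Each round lowers $\int h\,dN$ by at most $T'/R^2$.
\end{proof}

\subsection{Tournaments and Convex Fitting}

\begin{fact}[\cite{DL}]\label{tournFact}
Suppose we are given polynomially many densities that we can evaluate and sample from, one of which is within total variation distance $\eta$ of $F$. Given samples from $F$, one can select in polynomial time one that, with high probability, is within $O(\eta)$ of $F$.
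\end{fact}

A similar statement holds for the convex hull, with an error that does not depend on the number of densities. The proof is the usual analysis of maximum likelihood over a convex class (see \cite{vdG}).

\begin{lemma}\label{convexLem}
Let $f_1,\dots,f_m$ be densities that we can evaluate, and suppose that some convex combination $f^*$ has $\dtv(f^*,F)\le\eta$. Given samples from $F$, one can find in time $\poly(m/\eta)$ a convex combination $\hat f$ with $\dtv(\hat f,F)=O(\sqrt\eta)$, with high probability.
\end{lemma}
\begin{proof}
Take $n$ samples, and let $x_l$ range over those at which some $f_i$ is positive. Find $\hat f$ with
$$\frac1n\sum_l \frac{f_i(x_l)}{\hat f(x_l)}\le1+\eta\qquad\text{for all }i.$$
These constraints are convex in the weights. The maximizer of $\sum_l\log\hat f(x_l)$ satisfies them with $1$ on the right, by first order optimality. All weights that are coordinatewise at least $1/(1+\eta)$ times the optimal ones are therefore feasible, and the ellipsoid method finds a solution.

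Let $\psi=2f^*/(f^*+\hat f)\in[0,2]$, with $\psi=0$ where $f^*=0$. Since $\psi\le(1+f^*/\hat f)/2$, its empirical mean is at most $1+\eta$. The superlevel sets of $\psi$ are halfspaces in the vector $(f_i(x))_{i\le m}$. So for $n=\poly(m/\eta)$ the VC inequality gives $\E_F\psi\le1+2\eta$, and then $\int\psi f^*\le1+O(\eta)$. Finally, by Cauchy--Schwarz,
\[\dtv(f^*,\hat f)^2\le\frac12\int\frac{(f^*-\hat f)^2}{f^*+\hat f}=\int\psi f^*-1.\qedhere\]
\end{proof}

\section{Reduction to Finding Centers and Shapes}\label{listSec}

We may arrange for the noise to be much smaller than every weight.

\begin{definition}
An \emph{$(\alpha,C)$-instance} consists of a mixture $X=\sum_jw_jE_j$ of at most $k$ elliptical distributions, each $(b,0)$-bounded and each of weight $w_j\ge\alpha$, together with sample access to a distribution $F$ with $\dtv(F,X)\le\alpha^C$.
\end{definition}

We always assume that $\alpha$ is small in terms of the constants in play, and polynomial time means $(bd/\alpha)^{O(1)}$. Let $\mu_j$ and $\Sigma_j$ be the center and shape of $E_j$, and let $Q_j$ be the quantile function of its scale. We think of a sample as arising from a \emph{draw}, as follows. Choose $j$ with probability $w_j$, choose $u$ uniformly in $(0,1)$, and set
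$$s=Q_j(u),\qquad x=\mu_j+s\Sigma_j^{1/2}U.$$
The algorithm sees a point $\tilde x\sim F$, coupled so that $\Pr(\tilde x\neq x)\le\alpha^C$. Put $q_j=Q_j(2\alpha)$. We are free to multiply $\Sigma_j$ by a constant and rescale $Q_j$ to compensate, which leaves $q_j^2\Sigma_j$ unchanged.

A pair $(\hat\mu,\hat\Sigma)$ is \emph{accurate} for $E_j$ if
$$|\Sigma_j^{-1/2}(\hat\mu-\mu_j)|\le\alpha q_j\quad\text{and}\quad\|\lambda\Sigma_j^{-1/2}\hat\Sigma\Sigma_j^{-1/2}-I\|_F\le\alpha\ \text{ for some }\lambda>0.$$
This notion is affine invariant. Our goal in the next three sections is the following.

\begin{proposition}\label{listProp}
There are a constant $C$ and a polynomial time algorithm that, on any $(\alpha,C)$-instance, returns with high probability a list containing an accurate pair for every component.
\end{proposition}

The algorithm does not see the labels of the components, so it is enough to prove this for $E_1$. We first check that the proposition is what we need.

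\begin{lemma}\label{reduceLem}
Suppose that Proposition \ref{listProp} holds in dimension $d$ with constant $C$. Let $X$ be as in Theorem \ref{mainThm}. Given samples from any $F$ with $\dtv(F,X)\le\eps$, one can find in time $(bd/\eps)^{O(1)}$ a mixture of at most $k$ elliptical distributions that, with high probability, is within $O(\eps^c)$ of $X$. Here $c=\frac12(C+1)^{-k-1}$.
\end{lemma}
\begin{proof}
We may assume that $\eps$ is small. Let $\alpha_l=\eps^{(C+1)^{-l}}$. For some $1\le l\le k+1$, which we guess, no weight lies in $[\alpha_{l-1},\alpha_l)$. Put $\alpha=\alpha_l$. Delete the components of weight below $\alpha_{l-1}$, and condition each scale on $[2^{-b},2^b]$. The new mixture is within $(k+2)\alpha^{C+1}\le\alpha^C$ of $F$, so we have an $(\alpha,C)$-instance. Compute the list and guess an accurate pair $(\hat\mu_j,\hat\Sigma_j)$ for each component.

Normalize all true and estimated shapes to have determinant $1$. The scales then lie in $[4^{-b},4^b]$. Since $s\ge q_j$ unless $u<2\alpha$, Lemma \ref{perturbLem} shows that replacing $(\mu_j,\Sigma_j)$ by $(\hat\mu_j,\hat\Sigma_j)$ moves $E_j$ by $O(\alpha)$. Rounding $s$ to a power of $e^{\alpha/d}$ moves it by at most $\alpha$ more. So $F$ is within $O(\alpha)$ of a convex combination of the $O(bd/\alpha)$ known distributions $\hat\mu_j+e^{n\alpha/d}\hat\Sigma_j^{1/2}U$.

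Lemma \ref{convexLem} finds such a combination with error $O(\sqrt\alpha)=O(\eps^c)$. Grouped by $j$, it is a mixture of at most $k$ elliptical distributions. Fact \ref{tournFact} selects among the guesses.
\end{proof}

\section{Low Dimensional Projections}\label{projSec}

In bounded dimension the parameters can be read off from a few well placed samples, as in the compression schemes of \cite{ABHLMP}.

\begin{lemma}\label{constDimLem}
Proposition \ref{listProp} holds when $d$ is bounded by a constant, with $C=2d+3$.
\end{lemma}
\begin{proof}
For each power of two $\sigma$, consider the event $\{j=1,\ u\le2\alpha,\ \sigma\le s<2\sigma\}$. These events have total probability at least $\alpha^2$, and $O(b)$ of them are non-empty. By Fact \ref{avgFact}, one of them has probability $\Omega(\alpha^2/b)$ and, conditioned on it, $\Pr(\tilde x\ne x)=O(\alpha^{C-2})$. For this event $\sigma\le q_1$.

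In the coordinates $\Sigma_1^{-1/2}(x-\mu_1)/\sigma$, the conditional density of $x$ is $\Omega(1)$ on the ball of radius $\sqrt3$. Hence $\tilde x$ falls within $\alpha^2$ of any given one of $0,e_1,\dots,e_d$ with conditional probability $\Omega(\alpha^{2d})$. With high probability, a polynomial size sample contains such points $x_0,x_1,\dots,x_d$. Then $\hat\mu=x_0$ and $\hat\Sigma=\sum_l(x_l-x_0)(x_l-x_0)^T$ form an accurate pair. We guess these points.
\end{proof}

If $\Pi:\R^d\to\R^r$ is linear and onto, then $\Pi E_j$ is the law of $\Pi\mu_j+s(\Pi\Sigma_j\Pi^T)^{1/2}U'$, where $U'$ consists of the first $r$ coordinates of $U$. The density of $U'$ is radial and non-increasing, so $\Pi E_j$ is again elliptical. We next show that any good fit to $\Pi X$ reveals its parameters.

\begin{proposition}\label{identProp}
For all constants $a\ge1$ and $r\ge2$ there is a constant $C'$ with the following property. Let $X$ be the mixture in an instance with $d\ge25^k$, and let $\Pi:\R^d\to\R^r$ be onto. Let $Y$ be a mixture of at most $k$ elliptical distributions with $\dtv(\Pi X,Y)\le\alpha^{C'}$. Then some component of $Y$ has center $\mu'$ and shape $\Sigma'$ satisfying
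\begin{equation}\label{projEq}
|(\Pi\Sigma_1\Pi^T)^{-1/2}(\mu'-\Pi\mu_1)|\le\alpha^aq_1,\qquad\min_{\lambda>0}\dist(\lambda\Sigma',\Pi\Sigma_1\Pi^T)\le\alpha^a .
\end{equation}
\end{proposition}
\begin{proof}
Choose coordinates with $\Pi\mu_1=0$ and $\Pi\Sigma_1\Pi^T=I$, and suppose that the conclusion fails.

\emph{Reduction to the plane.} Normalize the shapes in $Y$ so that $\|\Sigma'\|=1$. For each component of $Y$, either $|\mu'|>\alpha^aq_1$ or the traceless part of $\Sigma'$ has norm $\Omega(\alpha^a)$. For a non-zero vector $m$ or a non-zero traceless symmetric matrix $H$, almost every orthonormal pair $e,f$ has $e\cdot m\neq0$ or $e^THf\ne0$, respectively. By compactness of the set of $k$-tuples of such objects of norm one, there is a single pair for which every component of $Y$ has $|e\cdot\mu'|=\Omega(\alpha^aq_1)$ or $|e^T\Sigma'f|=\Omega(\alpha^a)$. Project onto the span of $e$ and $f$, identify it with $\mathbb C$, and keep the names $X$, $Y$ and $E_j$ for the projections.

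\emph{Choice of scale.} Let $\mathcal A=\{1/8\le|z|\le1\}$. For powers of two $\sigma$, let $t_\sigma=\Pr(j=1,\,u\le2\alpha,\,\sigma\le s<2\sigma)$. Each point lies in $O(1)$ of the annuli $\sigma\mathcal A$. So Fact \ref{avgFact} gives a $\sigma$ with $t:=t_\sigma>0$ and
\begin{equation}\label{annulusEq}
X(\sigma\mathcal A)=O(\alpha^{-2}t),\qquad|X-Y|(\sigma\mathcal A)=O(\alpha^{C'-2}t).
\end{equation}
We have $\sigma\le q_1$. Rescale the plane so that $\sigma=1$.

\emph{Symmetries.} From here on $j$ ranges over the components of both mixtures. The density of $E_j$ is a function of $|\zeta_j|$, where
$$\zeta_j=(z-m_j)+\kappa_j(\bar z-\bar m_j),\qquad|\kappa_j|<1 .$$
Here $m_j$ is the center, and the ratio of the axes is $(1+|\kappa_j|)/(1-|\kappa_j|)$. Thus $m_1=\kappa_1=0$, while every component of $Y$ has $|m_j|+|\kappa_j|=\Omega(\alpha^a)$.

Let $p_j(z)=(1+|\kappa_j|^2)(z-m_j)+2\kappa_j(\bar z-\bar m_j)$ and $n_j=\max(1,|p_j(0)|)$. The chain rule gives
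$$L_j:=\frac{p_j\partial_z-\bar p_j\partial_{\bar z}}{n_j}=\omega_j\left(\zeta_j\partial_{\zeta_j}-\bar\zeta_j\partial_{\bar\zeta_j}\right),\qquad\omega_j=\frac{1-|\kappa_j|^2}{n_j}.$$
Say that a generalized function has \emph{frequency} $n$ in an affine coordinate $\zeta$ if it is an eigenfunction of $\zeta\partial_\zeta-\bar\zeta\partial_{\bar\zeta}$ with eigenvalue $n$. The operators $\zeta\partial_{\bar\zeta}$, $\partial_{\bar\zeta}$, $\partial_\zeta$ and $\bar\zeta\partial_\zeta$ change the frequency by $2,1,-1$ and $-2$. The operators $\zeta\partial_\zeta$ and $\bar\zeta\partial_{\bar\zeta}$ preserve it. In any affine coordinate, $L_j$ is a combination of these six. In the coordinate $z$ its coefficients are $O(1)$, and those of $z\partial_{\bar z}$ and $\partial_{\bar z}$ have absolute values
$$A_j=2|\kappa_j|/n_j\qquad\text{and}\qquad B_j=|p_j(0)|/n_j.$$

Let $\eta_0=\alpha^{a+1}$ and $\eta_{l+1}=\eta_l^{25^k}$. For some $l\le4k$, none of the $A_j,B_j$ lies in $(\eta_{l+1},\eta_l]$. Call $j$ \emph{close} if $A_j,B_j\le\eta_{l+1}$. In that case $n_j=1$, and $|\kappa_j|$ and $|m_j|$ are $O(\eta_{l+1})$. So $E_1$ is close and no component of $Y$ is.

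\emph{Annihilating the other components.} Start with the identity operator $\mathcal D$, and go through the components that are not close. Suppose that $\mathcal D$ is a product of $M$ first order factors when we reach $E_j$. Then $\mathcal DE_j$ is a sum of terms with frequencies in $[-2M,2M]$ in the coordinate $\zeta_j$. We replace $\mathcal D$ by
$$\prod_{n=-2M}^{2M}(L_j-n\omega_j)\cdot\mathcal D,$$
which kills $E_j$ and still kills the earlier components. At the end $\mathcal D$ has $M\le(5^{2k-1}-1)/4$ factors, so $20M+5\le25^k\le d$. Moreover
\begin{equation}\label{killEq}
\mathcal D(X-Y)=\sum_{j\text{ close}}w_j\mathcal DE_j.
\end{equation}

Say that $M_A$ of the factors have $A_j>\eta_l$. The others have $A_j\le\eta_{l+1}$ and $B_j>\eta_l$. Let $\mathcal D'$ be obtained by deleting the term $z\partial_{\bar z}$ from each of the latter factors. Then $\mathcal D'$ raises the frequency in $z$ by at most $N=M+M_A$. The part of it that attains this is $\Lambda z^{M_A}\partial_{\bar z}^M$, where $|\Lambda|\ge\eta_l^M$.

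Fix a smooth non-zero $\psi\ge0$ supported in $[1/4,1/2]$, and let $g=\bar z^N\psi(|z|)$. Let $G$ and $G'$ be the results of applying the transposes of $\mathcal D$ and $\mathcal D'$ to $g$. Both are supported in $\{1/4\le|z|\le1/2\}$, both are $O(1)$ in $C^1$ norm, and $|G-G'|=O(\eta_{l+1})$. For close $j$, the difference $G(z)-G'(\zeta_j(z))$ is therefore $O(\eta_{l+1})$ and vanishes outside $\mathcal A$. Pairing \eqref{killEq} with $g$ and using \eqref{annulusEq}, we get
\begin{equation}\label{upperEq}
\Big|\sum_{j\text{ close}}w_j\,\E_{E_j}G'(\zeta_j)\Big|=O(\alpha^{C'-2}+\alpha^{-2}\eta_{l+1})\,t .
\end{equation}

\emph{The close components cannot cancel.} Every close $E_j$ is a component of $X$. Hence under $E_j$, the variable $\zeta_j$ is a random multiple $s$ of two coordinates of $U$. For fixed $s$ its density is $f_s(|z|^2)$, where
$$f_s(v)=\frac{d}{2\pi(d+2)s^2}\Big(1-\frac{v}{(d+2)s^2}\Big)_+^{(d-2)/2}.$$
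Only frequency $N$ survives pairing with $g$, so
$$\int G'(z)f_s(|z|^2)=\Lambda\int\psi(|z|)\,|z|^{2N}f_s^{(M)}(|z|^2).$$
Since $d\ge20M+5$, the function $(-1)^Mf_s^{(M)}$ is continuous and non-negative for every $s$. When $1\le s\le2$ it is $\Omega(1)$ on $[0,1/4]$. So all contributions to the sum in \eqref{upperEq} are non-negative multiples of $(-1)^M\Lambda$, and $E_1$ alone contributes $\Omega(\eta_l^Mt)$ in absolute value. As $\alpha^{-2}\eta_{l+1}\le\alpha\eta_l^M$, this contradicts \eqref{upperEq} when $C'$ is large.
\end{proof}

\begin{corollary}\label{projCor}
For every constant $a\ge1$ there is a constant $C$ with the following property. Given an $(\alpha,C)$-instance with $d\ge25^k$ and a surjection $\Pi$ onto a space of dimension at most $2k^2+1$, one can find in polynomial time at most $k$ pairs $(\mu',\Sigma')$, one of which satisfies \eqref{projEq} with high probability.
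\end{corollary}
\begin{proof}
The bounds \eqref{projEq} are preserved by changes of basis and by further projection. So we may assume that $\Pi$ has exactly $r=2k^2+1$ rows and that they are orthonormal. The vector $U'$ has density $O(1)$ and length $O(\sqrt d)$. Hence the components of $\Pi X$ are $(b',\alpha^C)$-bounded with $b'=b+O(C\log(d/\alpha))$. By Lemmas \ref{constDimLem} and \ref{reduceLem} in dimension $r$, we can find a mixture $Y$ within $O(\alpha^{cC})$ of $\Pi X$, where $c>0$ depends only on $k$. For large $C$, Proposition \ref{identProp} applies, and we output the parameters of $Y$.
\end{proof}

\section{Estimation to Additive Error}\label{addSec}

In this section every shape is normalized by $\tr\Sigma_j=d$, so the scales lie in $[4^{-b},4^b]$.

\begin{proposition}\label{addProp}
For every constant $a\ge1$ there are a constant $C$ and a polynomial time algorithm with the following guarantee. On an $(\alpha,C)$-instance with $d\ge25^k$ and $\|\Sigma_1\|\le\alpha^{-a}$, it returns a list that with high probability contains a pair with
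$$|\hat\mu-\mu_1|\le\alpha^aq_1\qquad\text{and}\qquad\|\hat\Sigma-\Sigma_1\|_F\le\alpha^a.$$
\end{proposition}

We split according to whether $d\le\alpha^{-K}$. The constant $K$ will be chosen in Section \ref{largeSec}.

\subsection{Small Dimension}

\begin{proof}[Proof of Proposition \ref{addProp} when $d\le\alpha^{-K}$]
Guess the position of the largest diagonal entry of $\Sigma_1$, and say it is the first. Guess also a power of two $\sigma\in[q_1/2,q_1]$. Let $\theta$ be the vector listing the at most $2d^2$ entries of $\Sigma_1/(\Sigma_1)_{11}$ and $\mu_1/\sigma$.

Any $k^2$ entries of $\theta$ involve at most $2k^2+1$ coordinates of $\R^d$, counting the first. Corollary \ref{projCor}, with an exponent $a'$ in place of $a$, therefore gives $k$ candidates for these entries. One candidate is correct to within $\eta=O(\alpha^{a'}\sqrt d)$ in each entry.

Round all numbers to a randomly shifted grid of spacing $8d^2\eta$. With probability at least $1/2$, no entry of $\theta$ is within $\eta$ of a rounding threshold. In that case one of the $k$ rounded candidates always agrees \emph{exactly} with the rounded $\theta$.

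We now recover the rounded $\theta$ one entry at a time, keeping at most $k$ strings of which one is the correct prefix. To add an entry, extend each string by each candidate for that entry. While more than $k$ distinct strings remain, take $k+1$ of them and choose, for each pair, a position where the two differ. Obtain $k$ candidates for this set of at most $k^2$ positions. One of the $k+1$ strings matches no candidate, and we delete it. The correct prefix is never deleted.

At the end we know every entry of $\theta$ to within $8d^2\eta$. Rescale the matrix to have trace $d$ and multiply the vector by $\sigma$. The resulting errors are $O(d^{O(1)}\eta)$ and $O(d^{O(1)}\eta q_1)$. This suffices when $a'$ is large in terms of $a$ and $K$.
\end{proof}

\subsection{Spatial Signs}

Following \cite{Novikov}, we work with the spatial sign $y=\sqrt d\,x/|x|$ of a point $x$. For $S\succeq0$ of trace $d$, define
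$$\Phi_S(x)=(y,\ yy^T-S).$$
This does not change when $x$ is multiplied by a positive number, and $|\Phi_S|\le3d$. For symmetric $V$ we have
\begin{equation}\label{signEq}
\langle V,yy^T-S\rangle=\frac{d}{|x|^2}\,x^TV'x,\qquad\text{where }V'=V-\frac{\langle V,S\rangle}{d}I.
\end{equation}
The next two lemmas say that $\Phi_S$ is small on components with small center and shape near $S$, and large on the others.

\begin{lemma}\label{nearLem}
Let $D\ge2$, $\tr\Sigma=d$, $\|\Sigma\|\le D$ and $|m|\le D$. Then $x=m+\Sigma^{1/2}U$ satisfies $\E[\Phi_\Sigma(x)\Phi_\Sigma(x)^T]\preceq D^{O(1)}I$.
\end{lemma}
\begin{proof}
By \eqref{varEq}, $\E(x^TMx-\langle M,\Sigma\rangle)^2\le D^{O(1)}\|M\|_F^2$ for every symmetric $M$. Taking $M=I$ and using the fourth moment bound of Fact \ref{CWFact} gives $\Pr(|x|^2<d/2)\le D^{O(1)}/d^2$. This event therefore contributes at most $D^{O(1)}$.

Off this event, $|v\cdot y|\le\sqrt2|v\cdot x|$ and $|\langle V,yy^T-\Sigma\rangle|\le2|x^TV'x|$, with $V'$ as in \eqref{signEq} for $S=\Sigma$. If $\|V\|_F=1$, then $\|V'\|_F\le1+D$ and $\langle V',\Sigma\rangle=0$. So for unit $v$ and $V$, both quantities have second moment at most $D^{O(1)}$.
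\end{proof}

\begin{lemma}\label{farLem}
Let $\mu\in\R^d$, let $\Sigma,S\succeq0$ have trace $d$, and put $\Delta=\|\Sigma-S\|_F$. There is a two dimensional subspace $H$ such that, for all $s,\beta>0$, the point $x=\mu+s\Sigma^{1/2}U$ satisfies the following with probability $1-O(\beta)$:
\begin{equation}\label{farEq}
|P_H\Phi_S(x)|\ge\beta|\mu|\sqrt d/|x|\qquad\text{and}\qquad1+|P_H\Phi_S(x)|^2\ge\beta^3\Delta/6 .
\end{equation}
\end{lemma}
\begin{proof}
Let $v=\mu/|\mu|$ and $V=(\Sigma-S)/\Delta$, taking arbitrary unit elements if a denominator vanishes. Let $H$ be spanned by $(v,0)$ and $(0,V)$. By Fact \ref{CWFact} and Markov's inequality, with probability $1-O(\beta)$ we have
$$|v\cdot x|\ge\beta|\mu|\qquad\text{and}\qquad|x|^2\le(|\mu|^2+s^2d)/\beta.$$
The first claim follows. For the second we may assume that $\Delta>0$, and we note that $\Delta\le2d$.

If $|\mu|^2\ge s^2\Delta/4$, then
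$$(v\cdot y)^2\ge\frac{\beta^3}{1/d+s^2/|\mu|^2}\ge\frac{\beta^3\Delta}6.$$
Otherwise we use \eqref{signEq}. We have $\|V'\|\le2$ and $\langle V',\Sigma\rangle=\Delta$, so $\E[x^TV'x]\ge s^2\Delta-2|\mu|^2\ge s^2\Delta/2$. By Fact \ref{CWFact}, $|x^TV'x|\ge\beta^2s^2\Delta/2$ with probability $1-O(\beta)$. Also $|x|^2\le3s^2d/(2\beta)$. Hence $|\langle V,yy^T-S\rangle|\ge\beta^3\Delta/3$, and we finish using $1+t^2\ge|t|$.
\end{proof}

\subsection{Making the Components Gaussian}

The following lemma gives one randomized map that turns all components with shape near $S$ into Gaussians simultaneously.

\begin{lemma}\label{gaussLem}
Let $D\ge2$, and let $d$ be at least a sufficiently large constant power of $D$. Let $S\succeq0$ have $\tr S=d$ and $\|S\|\le D$. There is an efficient randomized map $\mathcal G$, depending only on $S$ and $D$ and invariant under positive scaling of its input, with the following property. For every $\Sigma\succ0$ with $\|\Sigma-S\|_F\le D$, there is $\lambda\in[1/2,2]$ such that
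$$\dtv\big(\mathcal G(m+\Sigma^{1/2}U),\ N(m,\lambda^2\Sigma+I)\big)=O(1/D)\qquad\text{whenever }|m|\le D.$$
\end{lemma}
\begin{proof}
Let $W$ be spanned by the eigenvectors of $S$ with eigenvalue at least $D^{-3}$, and let $n=\dim W$. From $d\le nD+dD^{-3}$ we get $n\ge d/(2D)$. Let $J=(S|_W)^{-1/2}P_W$. Define
$$\mathcal G(x)=\frac{\chi\,x}{|Jx|}+Z,$$
where $\chi$ is the length of a fresh standard Gaussian in $\R^n$ and $Z$ is a fresh standard Gaussian in $\R^d$.

Write $U=z/\tau$, where $z$ is a standard Gaussian independent of $|U|$ and $\tau=|z|/|U|$. Let $\xi=\Sigma^{1/2}z$. By scale invariance we may take the input to be $x=\tau m+\xi$.

The matrix $M=J\Sigma J^T$ on $W$ has $\|M-I\|_F\le D^4$. Define $\lambda$ by $\lambda^{-2}=\tr M/n$, so that $|\lambda^{-2}-1|\le D^4/\sqrt n$. The vector $g=M^{-1/2}J\xi$ is a standard Gaussian on $W$, and we can write $\xi=Bg+\xi'$ with $\xi'$ independent of $g$. Since $P_W\xi$ is a linear function of $g$, we have $P_W\xi'=0$. Therefore
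\begin{equation}\label{residEq}
\E|\xi'|^2\le\tr(P_{W^\perp}\Sigma)\le dD^{-3}+D\sqrt d\le2dD^{-3}.
\end{equation}

Let $\lesssim$ hide factors of $D^{O(1)}$. We have
$$|Jx|^2-\lambda^{-2}|g|^2=g^T(M-\lambda^{-2}I)g+2\tau(Jm)\cdot(M^{1/2}g)+\tau^2|Jm|^2,$$
and $M-\lambda^{-2}I$ is traceless with Frobenius norm at most $D^4$. By Chebyshev's inequality, all of the following hold outside an event of probability $O(1/D)$:
$$|\tau-1|\lesssim d^{-1/2},\quad\Big|\frac{\chi}{|g|}-1\Big|\lesssim d^{-1/2},\quad|g|^2\ge\frac n2,\quad|\xi|\lesssim\sqrt d,\quad\big||Jx|^2-\lambda^{-2}|g|^2\big|\lesssim1 .$$
When they hold, $1/|Jx|$ equals $\lambda/|g|$ up to a relative error $\lesssim1/d$. Setting $g'=\chi g/|g|$, we obtain
$$\frac{\chi\,x}{|Jx|}=m+\lambda(Bg'+\xi')+\lambda\frac{\chi-|g|}{|g|}\,\xi'+e,\qquad|e|\lesssim d^{-1/2}.$$
Now $g'$ is a standard Gaussian on $W$ independent of $\xi'$, so $m+\lambda(Bg'+\xi')$ has law exactly $N(m,\lambda^2\Sigma)$. We have $\E(\chi-|g|)^2=O(1)$. By \eqref{residEq}, the norm of the next term has expectation $O(\sqrt{dD^{-3}/n})=O(1/D)$ over the good event. Also $|e|\le1/D$, because $d$ is large. The lemma follows since $\dtv(v+Z,v'+Z)\le|v-v'|$.
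\end{proof}

\subsection{Large Dimension}\label{largeSec}

\begin{proof}[Proof of Proposition \ref{addProp} when $d>\alpha^{-K}$]
We will use a constant $K_0$ that is large in terms of $a$ and $k$. The constants $K$ and $C$ are large in terms of $K_0$.

\emph{Step 1: rough estimates.} The event $\{j=1,\ u\le\alpha,\ \tilde x=x\}$ has probability at least $w_1\alpha/2\ge\alpha^2/2$. Conditioned on it, the second moment matrix of $\tilde x-\mu_1$ is at most $2\alpha^{-a}Q_1(\alpha)^2I$. Guess $Q_1(\alpha)$ to within a factor of two, apply Theorem \ref{listThm}, and guess the right element of the list. After translating this point to the origin,
$$|\mu_1|\le\alpha^{-O(1)}Q_1(\alpha).$$

Next consider the event $\{j=1,\ u\ge\alpha,\ \tilde x=x\}$. Conditioned on it, $yy^T$ has second moments at most $\alpha^{-O(1)}$ about $\Sigma_1$, by Lemma \ref{nearLem} with $m=\mu_1/s$. So Theorem \ref{listThm} and another guess give a matrix $S$ with $\|S-\Sigma_1\|_F\le\alpha^{-O(1)}$. Projecting onto a convex set that contains $\Sigma_1$, we may assume that $S\succeq0$ and $\tr S=d$.

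Set
$$\beta=\alpha^{K_0},\qquad D_0=1/\beta,\qquad D_{l+1}=D_l^{K_1},\qquad D=D_k,\qquad\gamma=D^{-2},$$
where $K_1$ is an absolute constant fixed in Step 3. For large $K_0$, the number $D_0$ exceeds $2|\mu_1|/Q_1(\alpha)$, $\|S-\Sigma_1\|_F$ and $\|S\|$. For large $K$, the dimension exceeds any fixed power of $D$ that we need.

\emph{Step 2: choosing a shell.} Partition $(0,\infty)$ into intervals of the form $[\sigma,e^\gamma\sigma)$, using a uniformly random shift on the logarithmic scale. Call a draw \emph{bad} if any of the following occurs:
\begin{itemize}
\item[(i)] $\tilde x\ne x$.
\item[(ii)] The bounds \eqref{farEq} fail for the subspace $H_j$ associated with $(\mu_j,\Sigma_j,S)$.
\item[(iii)] $\|\Sigma_j\|\le2D$ and $\big||\Sigma_j^{1/2}U|-\sqrt d\big|>d^{1/4}$.
\item[(iv)] $\log s$ is within $10d^{-1/4}$ of the logarithm of an endpoint of the partition.
\end{itemize}
The first two events have probability $O(\beta)$. The third has probability $O(D/\sqrt d)$ by \eqref{varEq}. The last has probability $O(d^{-1/4}/\gamma)$ on average over the shift. So for at least half of the shifts, a draw is bad with probability $O(\beta)$. Fix such a shift.

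Let $\rho=|\tilde x|/\sqrt d$. For an interval $\mathcal I$ of the partition, define
\begin{align*}
t_{\mathcal I}&=\Pr(j=1,\ \alpha\le u\le2\alpha,\ s\in\mathcal I),\\
n_{\mathcal I}&=\Pr(s\in\mathcal I\text{ or }\rho\in\mathcal I),\\
e_{\mathcal I}&=\Pr(\text{the draw is bad, and }s\in\mathcal I\text{ or }\rho\in\mathcal I).
\end{align*}
These sum to at least $\alpha^2$, at most $2$, and $O(\beta)$, respectively. Only $O(b/\gamma)$ intervals meet $[4^{-b},4^b]$. By Fact \ref{avgFact} one of them, say $\mathcal I=[\sigma,e^\gamma\sigma)$, has
\begin{equation}\label{shellEq}
t_{\mathcal I}=\Omega(\alpha^2\gamma/b),\qquad n_{\mathcal I}=O(\alpha^{-2}t_{\mathcal I}),\qquad e_{\mathcal I}=O(\beta\alpha^{-2}t_{\mathcal I}).
\end{equation}
We guess this interval. Since $t_{\mathcal I}>0$, we have $Q_1(\alpha)/2\le\sigma\le q_1$.

Let $\Delta_j=\max(|\mu_j|/\sigma,\|\Sigma_j-S\|_F)$. As $\Delta_1\le D_0$, there is an $l<k$ such that no $\Delta_j$ lies in $(D_l,D_{l+1}]$. Guess $l$. Call component $j$ \emph{near} if $\Delta_j\le D_l$, and \emph{far} otherwise.

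A good draw from a near component has $|\rho-s|\le(\sigma+s)d^{-1/4}$, by (i), (iii) and the bound $|\mu_j|\le D\sigma$. If either $s$ or $\rho$ lies in $\mathcal I$, this gives $\sigma\le2s$, and so $|\rho/s-1|\le3d^{-1/4}$. By (iv), both then lie in $\mathcal I$. Thus for good draws from near components, $s\in\mathcal I$ if and only if $\rho\in\mathcal I$. In particular $p=\Pr(\rho\in\mathcal I)$ satisfies $t_{\mathcal I}/2\le p\le n_{\mathcal I}$.

Define three measures on $\R^d$:
\begin{align*}
P(\cdot)&=\Pr(\tilde x\in\cdot,\ \rho\in\mathcal I)/p,\\
N(\cdot)&=\Pr(x\in\cdot,\ j\text{ near},\ s\in\mathcal I)/p,\\
R(\cdot)&=\Pr(x\in\cdot,\ j\text{ far},\ \rho\in\mathcal I,\ \text{the draw is good})/p.
\end{align*}
We can sample from $P$ by rejection. We have $R\le P$ and, by the previous paragraph,
$$\|P-N-R\|_1\le2e_{\mathcal I}/p=O(\beta\alpha^{-2}).$$
So $N$ has mass at most $2$, of which at least $t_{\mathcal I}/p=\Omega(\alpha^2)$ comes from $E_1$. The event defining $N$ involves only $j$ and $s$, so $U$ is still uniform under $N$.

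\emph{Step 3: removing the far components.} Under $N$ we have $|\mu_j/s|\le D_l$, $\|\Sigma_j\|\le2D_l$ and $\|\Sigma_j-S\|_F\le D_l$. Lemma \ref{nearLem} gives $\int\Phi_S\Phi_S^T\,dN\preceq D_l^{K_2}I$ for an absolute constant $K_2$. Apply Lemma \ref{filterLem} to $P$ and $\Phi_S$ with $T=D_l^{K_2+1}$. The resulting function $h$ has $\int(1-h)\,dN\le1/D_l\le\beta$.

Now take a good draw with $\rho\in\mathcal I$ from a far component $j$. Since $\Delta_j>D_{l+1}$ and $\rho\le2\sigma$, one of the two bounds in \eqref{farEq} gives $|P_{H_j}\Phi_S(x)|^2\ge\beta^3D_{l+1}/12$. On the other hand, $\int h\,|P_{H_j}\Phi_S|^2\,dP\le6T$. Choosing $K_1=K_2+5$, we get
$$\int h\,dR\le\frac{72kT}{\beta^3D_{l+1}}=O(\beta).$$
Hence $\|hP-N\|_1=O(\beta\alpha^{-2})$. Keep each sample $x$ of $P$ with probability $h(x)$. The points we keep have a law within $O(\beta\alpha^{-4})$ of the normalization of $N$.

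\emph{Step 4: reduction to Gaussians.} Apply the map $\mathcal G$ of Lemma \ref{gaussLem} to these points. For near $j$ and $s\in\mathcal I$, the image of $\mu_j+s\Sigma_j^{1/2}U$ is within $O(1/D)$ of $N(\mu_j/s,\lambda_j^2\Sigma_j+I)$, where $\lambda_j$ does not depend on $s$. Also $|\mu_j/s-\mu_j/\sigma|\le\gamma D=1/D$. We therefore have samples from a distribution within $\eta=O(\beta\alpha^{-4})$ of a Gaussian mixture
$$\sum_{j\text{ near}}w_j'\,N(\mu_j/\sigma,\ \lambda_j^2\Sigma_j+I),\qquad w_1'=\Omega(\alpha^2).$$
For large $K_0$ we have $w_1'>\eta^c$. Theorem \ref{gmmThm} and Fact \ref{gaussFact} then give a Gaussian $N(m,M)$ for which $|m-\mu_1/\sigma|$ and $\|M-I-\lambda_1^2\Sigma_1\|_F$ are both $O(\eta^c\alpha^{-a})$.

Output $\hat\mu=\sigma m$, and let $\hat\Sigma$ be the multiple of $M-I$ with trace $d$. The trace of $M-I$ is $\lambda_1^2d$ up to a relative error $O(\eta^c\alpha^{-a}/\sqrt d)$, and $\|\Sigma_1\|_F\le\alpha^{-a}\sqrt d$. So $\|\hat\Sigma-\Sigma_1\|_F=O(\eta^c\alpha^{-2a})$. Since $\sigma\le q_1$, we also have $|\hat\mu-\mu_1|=O(\eta^c\alpha^{-a}q_1)$. Both bounds suffice when $K_0$ is large.
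\end{proof}

\section{Normalizing the Shape}\label{normSec}

Proposition \ref{addProp} needs $\Sigma_1$ to have no dominant eigenvalue. We arrange this with a regularized form of radial isotropic position \cite{Tyler,Forster}.

\begin{lemma}\label{forsterLem}
On an $(\alpha,3)$-instance, one can find in polynomial time a matrix $A$ with singular values in $[2^{-O(bd)},1]$ such that, with high probability, $S=A\Sigma_1A^T$ has $\|S\|\le\alpha^{-3}\tr S/d$.
\end{lemma}
\begin{proof}
Let $\xi$ be the unit vector in the direction of the difference of two samples, or any unit vector if they coincide. Let $\nu=16^{-b}/2$ and $y=A\xi/\sqrt{|A\xi|^2+\nu}$. Start with $A=I$, and estimate $\E[yy^T]$ to within $1/d$ in operator norm. If the estimate has a unit eigenvector $v$ with eigenvalue above $5/d$, replace $A$ by $(I-vv^T/2)A$ and repeat.

The quantity $\E\log(|A\xi|^2+\nu)$ lies in $[\log\nu,\log2]$, and each round lowers it by at least $\frac34\E(v\cdot y)^2\ge3/d$. So the number of rounds is $n\le(d/3)\log(2/\nu)$. At the end $\E[yy^T]\preceq(6/d)I$ and $\det A=2^{-n}$. The AM--GM inequality gives $\|A\|_F^2\ge d\,4^{-n/d}\ge d\sqrt{\nu/2}=d\,4^b\nu$. Hence $\tr S\ge2^{-b}\|A\|_F^2\ge\nu\tr\Sigma_1$.

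The difference of two points from $E_1$ has the same direction, in law, as $\Sigma_1^{1/2}z$ for a standard Gaussian $z$. If $v$ is the top eigenvector of $S$, then for such a pair
$$(v\cdot y)^2=\frac{(v\cdot A\Sigma_1^{1/2}z)^2}{|A\Sigma_1^{1/2}z|^2+\nu|\Sigma_1^{1/2}z|^2}.$$
With probability at least $1/2$, the numerator is at least $\|S\|/4$ and the denominator is at most $20\tr S$. Therefore $6/d\ge(\alpha^2/2-2\alpha^3)\|S\|/(80\tr S)$, which proves the lemma.
\end{proof}

It remains to deal with the small eigenvalues.

\begin{proposition}\label{normProp}
There is a constant $C$ with the following property. On an $(\alpha,C)$-instance with $d\ge25^k$, one can find in polynomial time a list of matrices with eigenvalues in $[2^{-\poly},2^{\poly}]$ that, with high probability, contains an $A$ with $\dist(A,\lambda\Sigma_1)\le3$ for some $\lambda>0$.
\end{proposition}
\begin{proof}
Every change of coordinates below has singular values in $[2^{-\poly},2^{\poly}]$, so it increases $b$ only polynomially. First change coordinates as in Lemma \ref{forsterLem}. Guess the position of the largest diagonal entry of $\Sigma_1$, and say it is the first. Let $S=\Sigma_1/(\Sigma_1)_{11}$ and $L=\alpha^{-3}$. Then
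$$1\le\|S\|\le L\tr S/d\le L.$$
Put $S_t=S+2^{-t}LI$. For $t=0,1,\dots$ we construct a list $\mathcal L_t$ of at most $k$ matrices, one of which has $\dist(A,S_t)\le2$. We may take $\mathcal L_0=\{LI\}$. After $O(bd+\log(1/\alpha))$ steps we have $S\preceq S_t\preceq2S$, and we are done.

\emph{Generating candidates.} For each $A\in\mathcal L_t$, apply Proposition \ref{addProp} with $a=7$ in the coordinates $A^{-1/2}x$. Suppose that $\dist(A,S_t)\le2$, and let $S'=A^{-1/2}SA^{-1/2}$. Then $\|S'\|\le e^2$, and since $S_t\preceq2LI$,
$$\tr S'\ge e^{-2}\tr(S_t^{-1}S)\ge\frac{\tr S}{2e^2L}\ge\frac{d}{15L^2}.$$
So $\|S'\|\le\alpha^{-7}\tr S'/d$, and the proposition yields a $\hat\Sigma$ within $\alpha^7$ of $dS'/\tr S'$. Guess a number $\lambda$ that approximates $\tr S'/d$ to relative error $10^{-4}$. Then $\|\lambda\hat\Sigma-S'\|\le10^{-3}$. Form the candidate
$$A'=\lambda A^{1/2}\hat\Sigma A^{1/2}+2^{-t-1}LI.$$
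The difference $A'-S_{t+1}$ lies between $\pm10^{-3}A$, and $A\preceq2e^2S_{t+1}$. Hence $\dist(A',S_{t+1})\le0.1$. Call a candidate with this property \emph{correct}. We discard the candidates that do not lie between $2^{-t-2}LI$ and $3LI$, none of which is correct.

\emph{Pruning.} Greedily choose a maximal family of candidates with pairwise distances above $1$. If it has at most $k$ members, let it be $\mathcal L_{t+1}$. By maximality, one of its members is within $1.1$ of $S_{t+1}$.

Otherwise take $k+1$ members, and for each pair choose a vector attaining the distance between them. Let $V$ be the span of these vectors and $e_1$, so that $\dim V\le k^2+1$. Corollary \ref{projCor}, with $\Pi=P_V$ and $a=1$, gives at most $k$ quadratic forms on $V$. Scale each to take the value $1$ at $e_1$, and add $2^{-t-1}LI$. One of the resulting forms is within $2\alpha\le0.1$ of $S_{t+1}|_V$.

The restrictions of our $k+1$ candidates to $V$ are pairwise more than $1$ apart. So one of them is more than $0.2$ from all of the forms. That candidate is not correct. Delete it and repeat the pruning.
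\end{proof}

\section{Putting Everything Together}\label{combineSec}

\begin{proof}[Proof of Proposition \ref{listProp}]
If $d<25^k$, use Lemma \ref{constDimLem}. Otherwise guess the matrix $A$ of Proposition \ref{normProp} and pass to the coordinates $A^{-1/2}x$. Once normalized to have trace $d$, the shape $\Sigma_1$ now has all eigenvalues in $[e^{-6},e^6]$. Proposition \ref{addProp} with $a=2$ then produces an accurate pair.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mainThm}]
By Proposition \ref{listProp} and Lemma \ref{reduceLem}, there is a learner with the required running time and error that takes $n$ independent samples from any $F$ with $\dtv(F,X)\le4\eps$. We may assume that it fails with probability at most $1/100$. It remains to handle an adversary who sees the sample.

Let $X_0$ be $X$ with each scale conditioned on $[2^{-b},2^b]$, so that $\dtv(X,X_0)\le\eps$. It is a mixture of uniform distributions on ellipsoids with axes at least $2^{-O(b)}$, all inside a cube of side $2^{O(b)}\sqrt d$. Divide this cube into cells of side $2^{-\Theta(b)}\eps/d^2$. For each of these ellipsoids, the cells meeting its boundary lie between its dilates by $1\pm\eps/(10d)$. So resampling a point uniformly within its cell changes $X_0$ by at most $\eps$.

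Let $\Omega$ be the set of cells, and assign all points outside the cube to one fixed cell. Then $\log|\Omega|$ is polynomial. Replacing each input point by its cell gives $\eps$-noisy samples from a distribution $P$ on $\Omega$. We take a random subsample of $n$ cells, draw a uniform point from each, and run the learner.

Let $Z\subseteq\Omega^n$ be the set of tuples on which this fails with probability above $1/10$. If $\dtv(P',P)\le\eps$, then a uniform point in a cell drawn from $P'$ has a law within $4\eps$ of $X$. So $(P')^n(Z)\le1/10$ by Markov's inequality. By Theorem \ref{BVThm}, our subsample lies in $Z$ with probability at most $2/10$. The total failure probability is at most $3/10$.
\end{proof}

\section{The Polynomial Loss Is Necessary}\label{lowerSec}

We use the hardness of continuous learning with errors. The following is the case $\gamma=2\sqrt d$, $\beta=1/\sqrt{2\pi}$ of the main theorem of \cite{BRST}, written for standard Gaussians. That paper also introduced the use of rejection sampling to turn this problem into one about densities.

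\begin{theorem}[\cite{BRST}]\label{clweThm}
Let $\Gamma=\sqrt{8\pi d}$. Consider samples $(x,\theta)$ with $x\sim N(0,I_d)$ and $\theta\in\R/2\pi\mathbb Z$. In the null case, $\theta$ is uniform and independent of $x$. In the planted case, $\theta=\Gamma\,v\cdot x+e$, where $v$ is an unknown unit vector and $e\sim N(0,1)$ is independent. If these cases can be distinguished in polynomial time with bounded error, then GapSVP and SIVP can be approximated to within polynomial factors in quantum polynomial time.
\end{theorem}

We first hide a spherical component inside a nearly standard Gaussian.

\begin{lemma}\label{hideLem}
For $k\ge2$ there is $w=w(k)\in(0,1)$ with the following property. For every unit vector $v$ and every $0<\delta\le1/2$, some mixture $M$ of $k$ Gaussians contains $N(\delta v,I)$ with weight $w$ and has $\dtv(M,N(0,I))=O(\delta^{2k-2})$.
\end{lemma}
\begin{proof}
For small $w$, integration against $N(0,1)-wN(1,1)$ is positive on the squares of non-zero polynomials of degree below $k$. Gaussian quadrature then gives points $a_2,\dots,a_k$ and positive weights $w_2,\dots,w_k$ that reproduce it up to degree $2k-3$. Let $T$ be drawn from $N(1,1)$ with probability $w$, and equal $a_j$ with probability $w_j$. Then $T$ matches the first $2k-3$ moments of $N(0,1)$.

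Let $M$ be the law of $\delta Tv+N(0,I-\delta^2vv^T)$, which is a mixture of the required form. If $T$ were standard normal, $M$ would be $N(0,I)$. Taylor expand the translate by $\delta t$ of the density of $N(0,1-\delta^2)$ to degree $2k-3$ in $t$. The remainder has $L^1$ norm $O(|\delta t|^{2k-2})$, and the polynomial terms have the same expectation under both laws of $T$. This gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lowerThm}]
Let $\phi$ be the density of $N(0,I)$. For a large constant $K$, set
$$\lambda=d^{-K},\qquad\delta=\frac{\lambda}{1+\lambda^2},\qquad\rho=\sqrt{1-\Gamma^{-2}},\qquad\omega=\frac{\Gamma\rho}{2\delta},\qquad\eta=\frac{w}{2+2\omega}=\Theta\Big(\frac{\lambda}{\sqrt d}\Big).$$
Given a sample $(x,\theta)$, draw $g\sim N(0,I)$ and form the independent standard Gaussians $y=\rho x+g/\Gamma$ and $z=x/\Gamma-\rho g$. Keep $y$ with probability
$$\frac{1+\eta\cos\vartheta}{2},\qquad\text{where }\vartheta=\theta-\lambda\,y\cdot z-\omega|y|^2 .$$
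Let $F$ be the law of the points that are kept. In the null case, $F=N(0,I)$.

In the planted case $\theta=\Gamma\rho\,v\cdot y+v\cdot z+e$, so
$$\E[e^{i\vartheta}\mid y]=\exp\big(i\Gamma\rho\,v\cdot y-i\omega|y|^2-|v-\lambda y|^2/2-1/2\big).$$
The parameters were chosen so that, after multiplying by $\phi(y)$, both the phase and the modulus depend only on $t=|y-\delta v|^2$. Completing the squares gives
$$h(y):=\phi(y)\,\E[\cos\vartheta\mid y]=(2\pi)^{-d/2}e^{\lambda\delta/2-1}\,e^{-(1+\lambda^2)t/2}\cos(\omega(t-\delta^2)).$$
Thus $F=(\phi+\eta h)/Z$, where $Z=1+\eta\int h\in[1/2,2]$.

Take $M$ from Lemma \ref{hideLem} and let $X=(M+\eta h)/Z$. The function $w\phi(y-\delta v)+\eta h(y)$ depends only on $t$ and tends to $0$ at infinity. Its derivative in $t$ is at most
$$(2\pi)^{-d/2}e^{-t/2}\big(-w/2+\eta(1+\omega)\big)=0.$$
It is therefore a multiple of an elliptical density, and $X$ is a mixture of $k$ elliptical distributions. We have $\dtv(F,X)\le\eps/100$ for some $\eps=\Theta(\lambda^{2k-2})$. So with probability at least $0.99$, independent samples from $F$ are $\eps$-noisy samples from $X$. Each component has density at most a constant times that of a Gaussian with the same center and shape. Hence the components are $(b,\eps)$-bounded with $b=O(\log(d/\eps))$.

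We claim that $\dtv(F,N(0,I))=\Omega(\eta)$. This distance is at least $\frac{\eta}{4}(\|h\|_1-|\int h|)$. If $t$ has the $\chi^2$ distribution with $d$ degrees of freedom, then $\E e^{-\zeta t}=(1+2\zeta)^{-d/2}$ for $\operatorname{Re}\zeta\ge0$. This gives $|\int h|\le(2\omega)^{-d/2}=o(1)$. Using $|\cos\varphi|\ge(1+\cos2\varphi)/2$, it also gives
$$\|h\|_1\ge\frac1{2e}\left((1+\lambda^2)^{-d/2}-(4\omega)^{-d/2}\right)=\Omega(1),$$
which proves the claim.

Since $c(2k-2)>1$, we can choose $K$ so that $\eps+\eps^c=o(\eta)$. Run the supposed learner on samples from $F$, which takes time $\poly(d)$. With probability at least $0.65$, its output $\hat X$ is at distance $o(\eta)$ from $N(0,I)$ in the null case, and at distance $\Omega(\eta)$ in the planted case. This distance equals $\E_{y\sim\phi}(1-\hat X(y)/\phi(y))_+$, so it can be estimated to within $o(\eta)$ by sampling. We have distinguished the two cases, and Theorem \ref{clweThm} completes the proof.
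\end{proof}

\section{Conclusions and Further Work}\label{concSec}

Under standard lattice assumptions, the best error attainable in polynomial time for mixtures of $k\ge2$ elliptical distributions lies between two powers of $\eps$, and the exponent must tend to zero as $k$ grows. We close with three questions.

The first is to find this exponent. Our $c_k$ passes through several pigeonhole arguments and through the exponent of \cite{BDJKKV}, and it is far smaller than $1/(2k-2)$. We do not know the truth even for $k=2$.

The second concerns smooth profiles. The lower bound uses a profile whose derivative oscillates rapidly, so it says nothing about mixtures of $t$ distributions. Error $\tilde O(\eps)$ may be attainable for those.

The third is to go beyond elliptical symmetry. In skewed families such as the generalized hyperbolic distributions, the center moves with the scale. The argument of Section \ref{largeSec} looks at one scale at a time and may adapt to them, but the symmetries used in Section \ref{projSec} would need a replacement.

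\end{document}
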